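# Heavy Tails in the Computation of Approximate Smallest Enclosing Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ steps, the center computed by the Badoiu-Clarkson algorithm is off by at most $u/t$ radii. The constant $u$ depends on the instance and can be arbitrarily large in every dimension $d\ge3$. We ask how $u$ is distributed when the input is random. We show that it has a power-law tail and determine the exponent. If $n$ arbitrary points of the unit ball are perturbed by Gaussian noise of deviation $\sigma\le1$, then $\Pr(u>\lambda)\le(d\ln n/\sigma)^{\mathcal O(1)}\lambda^{-3}$, so the smoothed mean and variance of $u$ are polynomial. For $n\ge4$ the exact exponent is $\max\{3,d-n+4\}$. For $n>d$ uniform points on a sphere the exponent is $2$, so there $u$ has finite mean and infinite variance.

**Key words:** computational geometry, smallest enclosing ball, smoothed analysis, random simplices

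## 1. Introduction

The smallest enclosing ball (SEB) of a set $S$ of $n$ points in $\mathbb R^d$ can be approximated by repeatedly averaging farthest points. Badoiu and Clarkson [2] proved that this locates the center with precision $1/\sqrt t$. Martinetz, Madany Mamlouk and Mota [10] improved the rate to $u/t$, with $u$ depending on $S$, and conjectured $u\le\sqrt{2d}$. They also expected a rate $\mathcal O(1/t)$ on average, and plotted sample means and standard deviations of $u$. Binder and Martinetz [3] refuted the conjecture by showing that $u$ is unbounded for every $d\ge3$. This leaves a natural question: how rare are large values of $u$, and which moments of $u$ exist?

The known estimates do not answer it. For points on a sphere, the bound in [10] is the reciprocal of the distance from the center to the boundary of the convex hull, which has infinite mean. Quantitative bounds for related greedy iterations are given in [5, 8]. The usual global condition numbers of polytopes do not yield polynomial smoothed bounds [12]. The closest probabilistic result we know is [9], a polynomial high-probability bound on the $1/t$ constant of the Frank-Wolfe method for strongly monotone linear variational inequalities over perturbed polytopes. There the selection rule is linear in the vertex, whereas ours has an additional quadratic term that grows with time. We know of no exact tail exponent for either iteration.

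We find the exponent for Gaussian and for spherical data. The tails come from *slivers*, simplices which are almost flat although their vertices are almost on the surface of the SEB. The other ways in which the estimates of [10] degenerate, a small barycentric weight or a point just below the surface, are harmless on their own.

## 2. The Badoiu-Clarkson algorithm

The iteration is the following:

1. start with $c_0=0$;
2. take a point $x_t\in S$ at maximal distance from $c_t$;
3. put $c_{t+1}=c_t+(x_t-c_t)/(t+1)$.

Let $c$ and $R>0$ be the center and radius of the SEB. Put $u_t=t(c_t-c)/R$ and $u=\sup|u_t|$. The supremum is over all $t$ and all runs, where we permit any first point $x_0\in S$ and any tie-breaking. Thus $u$ is invariant under similarities. Our lower bounds will hold for every run.

In this section $c=0$ and $R=1$. Call $a(x)=(1-|x|^2)/2$ the *depth* of $x$. Expanding $|x-c_t|^2$ gives

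$$u_{t+1}=u_t+x_t,\qquad x_t\in\arg\min_{x\in S}\,\{u_t\cdot x+t\,a(x)\}.\tag{1}$$

A *support* is an affinely independent set $F\subseteq S$ of unit vectors with weights $p_y>0$ such that $\sum_{y\in F}p_y=1$ and $\sum_{y\in F}p_yy=0$. A support exists by the optimality condition for the SEB and Carathéodory's theorem. Averaging over $F$ shows that the minimum in (1) is nonpositive, whence

$$|u_t|^2\le t.\tag{2}$$

The following lemma is a variant of an estimate in [10].

**Lemma 1** *Suppose that the convex hull of the unit vectors in $S$ contains the ball of radius $\delta>0$ about $0$ in a subspace $L$. Suppose also that $S\subset L+\mathbb R_{\ge0}\nu$ for some $\nu\perp L$. Then the projection $u_t'$ of $u_t$ onto $L$ satisfies*

$$u_t'\cdot x_t+t\,a(x_t)\le-\delta|u_t'|\qquad\text{and}\qquad|u_t'|\le1/\delta.$$

**Proof** Some unit vector $y\in S$ has $u_t\cdot y\le-\delta|u_t'|$. Since $u_t\cdot x_t\ge u_t'\cdot x_t$, rule (1) gives the first claim. Hence $|u'_{t+1}|^2\le|u_t'|^2-2\delta|u_t'|+1$. The right side is convex in $|u_t'|$ and is at most $\delta^{-2}$ at both ends of $[0,1/\delta]$, because $\delta\le1$. Induction gives the second claim. ∎

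### 2.1. A bound on $u$ by volumes

For a set $Q$ of $j+1$ affinely independent points, let $\operatorname{vol}Q$ be $j!$ times the $j$-volume of its convex hull. A single point has volume $1$, and adding a point $x$ multiplies the volume by $\operatorname{dist}(x,\operatorname{aff}Q)\le2$.

Fix a support $F$ and a vertex $o$ of largest weight, so that $p_o\ge1/(d+1)$. Choose sets with $o\in A\subseteq F\subseteq P\subseteq S$. Put

$$\delta_A=\min_{y\in A}p_y\ell_y,\qquad\ell_y=\operatorname{dist}(y,\operatorname{aff}(A\setminus y)),$$

with $\ell_o=1$ if $A=\{o\}$. In particular, $\delta_F$ is the distance from $0$ to the relative boundary of $\operatorname{conv}F$. Let $\Lambda=4d+6$. For affinely independent $Q$ with $A\subseteq Q\subseteq P$, define

$$r_Q=\frac{2}{\delta_A}\,\Lambda^{|Q\setminus A|}\,\frac{\operatorname{vol}A}{\operatorname{vol}Q},\qquad B(A,P)=\max_Qr_Q.\tag{3}$$

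The numbers $r_Q$ are at least $1$ and increase with $Q$.

**Theorem 1** *Let $B=B(A,P)$, and let $\alpha$ be the smallest depth in $S\setminus P$, with $\alpha=\infty$ if $P=S$. Then $u^2\le2B^2+4B/\alpha$. In particular,*

$$u>\lambda\quad\text{implies}\quad B>\lambda/2\ \text{ or }\ \alpha<8B/\lambda^2.\tag{4}$$

**Proof** We may assume $\alpha>0$. Let $\pi_Q$ be the projection onto the orthogonal complement of the direction space of $\operatorname{aff}Q$, and set

$$W(v)=\max\Big\{|v|^2,\ \max_Q\big(|\pi_Qv|^2+r_Q^2\big)\Big\}.$$

We show that $W(u_{t+1})\le W(u_t)$ for $t\ge t_0=\lceil4B/\alpha\rceil$. Together with (2) this gives $u^2\le t_0+B^2$, which suffices.

Write $x=x_t$ and $v=u_{t+1}$. By (1),

$$v\cdot(x-y)\le2-t\,a(x)\qquad\text{for }y\in F.\tag{5}$$

Choose a term attaining $W(v)$. Let $w=v$ if it is the first term, and $w=\pi_Qv$ if it belongs to $Q$. Evaluating the same term at $u_t=v-x$ gives $W(u_t)\ge W(v)-2w\cdot x$. It remains to prove $w\cdot x\le0$.

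1) *The first term is maximal.* Then $|v-\pi_Av|\ge r_A=2/\delta_A$. The affine function $\psi(y)=2+v\cdot(y-x)$ is nonnegative on $F$ by (5). Its gradient along $\operatorname{aff}A$ is $v-\pi_Av$. The barycentric coordinate of a vertex $y$ of $A$ has a gradient of length $1/\ell_y$. Therefore

$$\frac2{\delta_A}\le\sum_{y\in A}\frac{\psi(y)}{\ell_y}\le\frac1{\delta_A}\sum_{y\in F}p_y\psi(y)=\frac{2-v\cdot x}{\delta_A},$$

and $v\cdot x\le0$.

2) *The term of $Q$ is maximal.* Comparison with the first term gives $|v-w|\le r_Q$, so (5) yields

$$w\cdot(x-y)\le4r_Q-t\,a(x)\qquad\text{for }y\in F.\tag{6}$$

We use the identity $w\cdot x=\sum_{y\in F}p_y\,w\cdot(x-y)$. If $x\notin P$, every summand is nonpositive, because $t\ge t_0$.

Suppose $x\in P$. For $y\in P$ at distance $\eta>0$ from $\operatorname{aff}Q$, comparison with the term of $Q\cup\{y\}$ gives

$$\frac{(w\cdot(y-o))^2}{\eta^2}\ge\frac{\Lambda^2r_Q^2}{\eta^2}-r_Q^2.$$

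Hence, for every $y\in P$, the number $w\cdot(y-o)$ is either zero or at least $(4d+4)r_Q$ in absolute value. By (6) with $y=o$, two possibilities remain:

- a) $w\cdot(x-o)\le-(4d+4)r_Q$. Then $w\cdot x\le-p_o(4d+4)r_Q+4r_Q\le0$.
- b) $w\cdot(x-o)=0$. Then for each $y\in F$ the number $w\cdot(x-y)=w\cdot(o-y)$ is at most $4r_Q$, and therefore nonpositive. ∎

Boundedness proofs organized along subspaces go back to the perceptron cycling theorem [4], and convex invariant regions are constructed in [1, 5]. What we need from Theorem 1 is its dependence on the first power of a single volume ratio, and the freedom to choose $A$ and $P$.

### 2.2. Slivers force a large $u$

In the examples of [3], $u_t$ drifts away from a hyperplane while it follows an exact cycle. For a probability estimate we need a drift which survives perturbations of a fixed size within the hyperplane, however thin the sliver is.

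**Theorem 2** *Let $2\le k<d$ and $L=\mathbb R^k\subset\mathbb R^d$. There are unit vectors $y_0,\dots,y_k,y_*\in L$ and constants $\epsilon,\delta,\gamma>0$ such that the following holds for all small $\eta>0$. Let $\nu\perp L$ be a unit vector, and let $S$ consist of*

- *a) unit vectors $\tilde y_i\in L$ with $|\tilde y_i-y_i|\le\epsilon$, for $0\le i\le k$;*
- *b) a point $x_*=\tilde y_*+\zeta\nu$ with $\tilde y_*\in L$, $|\tilde y_*-y_*|\le\epsilon$, $\eta\le\zeta\le2\eta$ and $0\le a(x_*)\le\eta^2$;*
- *c) any number of points of the open unit ball which lie in $L+\mathbb R_{\ge0}\nu$ and whose projections onto $L$ have length at most $\delta$.*

*Then the unit ball is the SEB, and every run has $|u_t|\ge\gamma/\eta$ for all $t\ge\eta^{-2}$.*

**Proof** Choose $p_0,\dots,p_k\in(0,1/2)$ with sum $1$, linearly independent over $\mathbb Q$, and put $b_i=1/(1-2p_i)$. The points $\sqrt{b_i}\,e_i\in\mathbb R^{k+1}$ all have squared distance $1+|c^*|^2$ from $c^*=\sum p_i\sqrt{b_i}\,e_i$. After translating by $-c^*$ and scaling, they become unit vectors $y_i$ with $\sum p_iy_i=0$. Identify their span with $L$, and let $y_*$ be any other unit vector of $L$. Let $2\delta$ be the distance from $0$ to the boundary of $\operatorname{conv}\{y_0,\dots,y_k\}$ in $L$.

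We first show that there is no infinite sequence in $L$ with

$$v_{t+1}=v_t+y_{i_t},\qquad i_t\ne*,\qquad v_t\cdot y_{i_t}\le v_t\cdot y_j\ \text{ for all }j\in\{0,\dots,k,*\}.\tag{7}$$

Write $v_t=\sum z_i(t)y_i$ with $\sum z_i(t)=0$. A step adds $e_{i_t}-p$ to $z(t)$. The product $v_t\cdot(y_i-y_j)$ is a positive multiple of $b_iz_i(t)-b_jz_j(t)$, so an index $i$ is selected only if $z_i(t)\le0$. Consequently $z_i(t)\le1-p_i$ for all $i$ and all large $t$.

Let $z^*$ be the coordinate vector of $-sy_*$, with $s>0$ so small that $|z_i^*|<p_i$ for all $i$. By Kronecker's theorem there are arbitrarily late times with $z(t)=z'+N$, where $z'$ is arbitrarily close to $z^*$ and $N$ is an integer vector with sum zero. Then $N_i\le1-p_i-z_i'<1$ for all $i$, which forces $N=0$. So $v_t$ comes arbitrarily close to $-sy_*$. There $y_*$ is the unique minimizer, contradicting (7).

It follows that there are $T\in\mathbb N$ and $\epsilon\in(0,1)$ such that (7) cannot hold for $T$ consecutive steps from a start with $|v_0|\le1/\delta$, even if each $y_j$ is moved within $L$ by at most $\epsilon$ and each inequality is relaxed by $\epsilon$. Otherwise a diagonal subsequence with $T\to\infty$ and $\epsilon\to0$ would give an infinite solution of (7). Decrease $\epsilon$ so that the hull of the points a) always contains the $\delta$-ball of $L$. The unit ball is then the SEB, and Lemma 1 applies.

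By that lemma, $|u_t'|\le1/\delta$, and no point c) is selected at a time $t\ge1$. Thus $u_t\cdot\nu\le1+2\eta t$. In rule (1), the value of $x_*$ exceeds $u_t'\cdot\tilde y_*$ by at most $2\eta+5\eta^2t$. This is at most $\epsilon$ when $\eta\le\epsilon/4$ and $1\le t\le\epsilon/(10\eta^2)$. In that range, $x_*$ is therefore selected at least once in every $T$ steps. Each selection adds at least $\eta$ to $u_t\cdot\nu$, which never decreases. We may take $\gamma=\epsilon/(20T)$. ∎

## 3. Random instances

From now on $d\ge3$, and $S=\{s_1,\dots,s_n\}$ consists of independent points. We consider two scenarios:

- *Gaussian:* $s_i$ is normal with mean $\mu_i$ and covariance $\sigma^2I$, where $|\mu_i|\le1$ and $0<\sigma\le1$. This is the model of smoothed analysis [13].
- *Spherical:* $s_i$ is uniform on the unit sphere.

In both scenarios the support is almost surely unique. Depths and the quantities (3) always refer to the normalized points $(s_i-c)/R$.

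We use two Blaschke-Petkantschin formulas from [7] and [6]; see [11, Theorems 1 and 7]. Write $k+1$ affinely independent points as $z+r\theta_i$, where $z$ and $r$ are their circumcenter and circumradius, and $\theta=(\theta_0,\dots,\theta_k)$ consists of unit vectors in a $k$-dimensional subspace $L$. Up to a constant factor, Lebesgue measure on $(\mathbb R^d)^{k+1}$ is

$$r^{dk-1}(\operatorname{vol}\theta)^{d-k+1}\,d\theta\,dr\,dL\,dz.\tag{8}$$

For $k+1\le d$ uniform points on the unit sphere, $h=|z|$ and the shape $\theta$ are independent, with densities proportional to

$$h^{d-k-1}(1-h^2)^{(k(d-1)-2)/2}\qquad\text{and}\qquad(\operatorname{vol}\theta)^{d-k}.\tag{9}$$

### 3.1. A smoothed bound on $u$

In this subsection $C$ denotes absolute constants. As in [13], we bound a conditional density by showing that it cannot fall quickly under small shifts. The first lemma concerns the support, and the second the remaining points.

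**Lemma 2** *Let $1\le k,m\le d$ and $K\ge100d$. Let $\theta_0,\dots,\theta_k$ be random unit vectors in $\mathbb R^k$ with density proportional to*

$$(\operatorname{vol}\theta)^m\,\mathbf 1[0\in\operatorname{conv}\theta]\,\prod_ig_i(\theta_i),\tag{10}$$

*where each $\ln g_i$ is $K$-Lipschitz. Obtain $A$ from $F=\theta$ by deleting the $\min\{3,k\}$ vertices of smallest weight, and put $B_0=B(A,F)$. Then $\Pr(B_0>\lambda)\le K^C\lambda^{-3}$.*

**Proof** For $k=1$ we have $B_0=2\Lambda$, so let $k\ge2$. Relabel so that $\theta_0$ has the largest weight. For $j\ge1$, let $\eta_j$ be the distance of $\theta_j$ from the linear span of $\theta_1,\dots,\theta_{j-1}$. Then $D=\eta_1\cdots\eta_k$ equals $p_0\operatorname{vol}\theta$.

If $k\le3$, then $B_0=2\Lambda^k/D$. If $k\ge4$, then

$$B_0=2\Lambda^3\max_{y\in A}\frac{\operatorname{vol}(A\setminus y)}{p_y\operatorname{vol}\theta}.$$

The volume $\operatorname{vol}(A\setminus y)$ is the norm of an alternating sum of $k-3$ exterior products of $k-4$ vertices each. Substitute $\theta_0=-\sum_{i\ge1}(p_i/p_0)\theta_i$, whose coefficients are at most $1$ in absolute value. This bounds the volume by $k^2$ times the largest norm of an exterior product of $k-4$ vectors among $\theta_1,\dots,\theta_k$. Relabel so that these vectors come first, and let $I\subseteq\{1,\dots,k\}$ index the four smallest weights. We obtain

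$$B_0\le\frac{2\Lambda^3k^2}{\eta_{k-3}\eta_{k-2}\eta_{k-1}\eta_k\,\max_{i\in I}p_i}.\tag{11}$$

For $k\le3$ the same bound holds with $I=\emptyset$, if undefined factors are read as $1$. There are at most $(k+1)^9$ choices for the heaviest vertex, the last four vertices and $I$. It suffices to treat one fixed choice.

To remove the constraint $0\in\operatorname{conv}\theta$, take $\rho$ independent and uniform on $[1,4]$, and write

$$z=\rho\theta_0=-\sum_{i\ge1}q_i\theta_i,\qquad q_i=\rho p_i/p_0.$$

We have $d\rho\,d\theta_0=|z|^{1-k}D\,dq$ and $\operatorname{vol}\theta=D(1+\sum q_i/|z|)$. Hence $(\theta_1,\dots,\theta_k,q)$, with $q\in\mathbb R_{\ge0}^k$, has density proportional to $D^{m+1}G$, where

$$G=\mathbf 1[1\le|z|\le4]\;|z|^{1-k}\Big(1+\frac{\sum q_i}{|z|}\Big)^mg_0\Big(\frac z{|z|}\Big)\prod_{i\ge1}g_i(\theta_i).$$

Let $f_1,\dots,f_k$ be the Gram-Schmidt frame of $\theta_1,\dots,\theta_k$. For $j\ge2$ write $\theta_j=\xi_j\cos\beta_j+f_j\sin\beta_j$, with $\beta_j\in(0,\pi/2)$ and a unit vector $\xi_j$ in the span of $f_1,\dots,f_{j-1}$. Thus $\eta_j=\sin\beta_j$. Under the uniform measure, given the frame and the $\xi_j$, the angles are independent with densities proportional to $\sin^{k-j}\beta_j\cos^{j-2}\beta_j$.

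Condition on everything except the $q_i$ with $i\in I$ and the $\beta_j$ with $j\ge\max\{2,k-3\}$. At most eight variables remain, and their density is proportional to

$$G\,\prod_j\sin^{m+1+k-j}\beta_j\,\cos^{j-2}\beta_j.\tag{12}$$

The exponent of the sine is at least $2$ for $j=k$, and at least $3$ for $j<k$. Put $M=\eta_k^2(\eta_{k-1}\eta_{k-2}\eta_{k-3})^3$.

Call a point *good* if $2\le|z|\le3$ and all $q_i\le3$. Starting from a good point, increase each free $q_i$ by at most $1/K$. Move each free $\beta_j$ in the direction of $\pi/4$ by an amount between $1/(2K)$ and $1/K$. These moves fill a box of volume at least $(2K)^{-8}$.

On this box $z$ has moved by at most $16/K$, so $\ln G$ has changed by at most $C$. Whichever of $\sin\beta_j$ and $\cos\beta_j$ decreases does so by a factor of at most $e^{2/K}$. So the quotient of (12) by $M$ has fallen by at most a constant factor. Moreover $M\ge(4K)^{-11}$ on the box. Since the conditional density integrates to one, its value at the good point is at most $K^CM$.

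The event $2\le\rho\le3$ has probability $1/3$ and is independent of $\theta$. If it occurs, our choice of labels is correct and $B_0>\lambda$, then the point is good. In that case (11) gives

$$\eta_k\le\frac{K^C}{\lambda\,\eta_{k-1}\eta_{k-2}\eta_{k-3}\max_{i\in I}q_i}.$$

Integrating $K^CM$ over these values of $\beta_k$ leaves at most $K^C\lambda^{-3}(\max_{i\in I}q_i)^{-3}$. The last factor is integrable over $[0,3]^4$. ∎

**Lemma 3** *Let $K\ge100d$, and let $g$ be a probability density on $\mathbb R^d$ whose logarithm is $K$-Lipschitz on $\{|x|\le2\}$. Let $\omega$ be its mass outside the unit ball. Draw $x$ from $g$ conditioned on $|x|\le1$. Then for $\epsilon\le1/K$, $\epsilon'>0$ and every affine hyperplane $H$,*

$$\Pr(a(x)\le\epsilon)\le CK\omega\epsilon,\qquad\Pr(a(x)\le\epsilon,\ \operatorname{dist}(x,H)\le\epsilon')\le CK^3\omega\epsilon\epsilon'.$$

**Proof** Let $f$ be the density of $|x|$ before conditioning. Then $\ln f$ is $2K$-Lipschitz on $[1/2,2]$. Comparison with an interval of length $1/K$ on either side of $1$ shows that $f\le CK\min\{\omega,1-\omega\}$ on $[1-2/K,1]$. Since $a(x)\le\epsilon$ implies $|x|\ge1-2\epsilon$, division by $1-\omega$ gives the first bound.

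Now fix $|x|\in[1/2,1]$ and the direction of the component of $x$ parallel to $H$. The normal coordinate $s\in[-1,1]$ of $x/|x|$ has density proportional to $(1-s^2)^{(d-3)/2}g(x)$. Shifting $s$ by at most $K^{-2}$ in the direction of $0$ moves $x$ by at most $C/K$, and lowers this density by at most a constant factor. So the density of $s$ is at most $CK^2$, which gives the second bound. ∎

**Theorem 3** *In the Gaussian scenario, for all $n\ge2$ and $\lambda>0$,*

$$\Pr(u>\lambda)\le\Big(\frac{d\ln n}{\sigma}\Big)^C\lambda^{-3}.$$

**Proof** Condition on the index set of the support, say of size $k+1$, and on $c$, $R$ and the direction space $L$ of the support. Let $g_i$ be the Gaussian density of $s_i$ expressed in normalized coordinates. On the ball of radius $2$, its logarithm is $K$-Lipschitz for

$$K=100d+R(|c|+2R+1)/\sigma^2.$$

By (8), the normalized support has the law (10) with $m=d-k+1$. The other points are independent of it and of each other, and they are distributed as in Lemma 3. Let $\Omega$ be the sum of their outside masses $\omega_i$. We claim that the conditional probability of $u>\lambda$ is at most

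$$K^C(1+\Omega)^2\lambda^{-3}.\tag{13}$$

We may assume $\lambda\ge4K$. Take $A$ and $B_0$ from Lemma 2. That lemma bounds the probability of $B_0>\lambda/2$, and it also gives $\mathbb EB_0\le\mathbb EB_0^2\le K^C$.

Suppose that $u>\lambda$ and $B_0\le\lambda/2$. By (4) with $P=F$, some point $x\notin F$ has

$$a(x)<8B_0/\lambda^2\le4/\lambda\le1/K.$$

Apply (4) again with $P=F\cup\{x\}$. One of the following holds:

- a) $B(A,P)>\lambda/2$. Then $x$ lies within $2\Lambda B_0/\lambda$ of a proper flat $\operatorname{aff}Q$ with $A\subseteq Q\subseteq F$. There are at most eight such sets $Q$.
- b) A second point outside $F$ has depth less than $4/\lambda$.

Given the support, Lemma 3 bounds the probabilities of these events by $K^C\Omega B_0^2\lambda^{-3}$ and $K^C\Omega^2B_0\lambda^{-3}$, respectively. Averaging over the support proves (13).

It remains to average (13). Since $|c|,R\le\max_i|s_i|$, Gaussian tail bounds show that every fixed moment of $K$ is polynomial in $d\ln n/\sigma$.

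For $\Omega$ we use symmetrization [14]. Draw independent copies $s_i'$, and let $N$ count those outside the SEB of $S$. Then $\Omega\le\mathbb E[N\mid S]$. Given the unordered pairs $\{s_i,s_i'\}$, the set $S$ is chosen by $n$ fair coins, and its SEB is one of at most $(2n)^{d+1}$ balls. A fixed ball which misses a point from each of $j$ pairs contains $S$ with probability at most $2^{-j}$. Hence $\Pr(N\ge j)\le(2n)^{d+1}2^{-j}$, and $\mathbb E\Omega^4\le C(d\ln n)^4$. The Cauchy-Schwarz inequality completes the proof. ∎

### 3.2. The exact exponent

From here on, constants may depend on all parameters of the scenario, and $\lambda\to\infty$.

**Theorem 4** *In the Gaussian scenario with $n\ge4$,*

$$\Pr(u>\lambda)=\Theta(\lambda^{-\kappa}),\qquad\kappa=\max\{3,\ d-n+4\}.$$

**Proof** *Lower bound.* Use Theorem 2 with $k=\min\{d-1,n-2\}$. Let the first $k+1$ points range over a small fixed neighborhood of $(y_0,\dots,y_k)$ in $(\mathbb R^d)^{k+1}$. A similarity close to the identity puts them in position a).

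For the next point, condition b) restricts the component orthogonal to $L$ to a set of volume $\Theta(\eta^{d-k})$. It restricts the length of the component in $L$ to an interval of length $\Theta(\eta^2)$, and allows a fixed open set of directions. Further points exist only if $k=d-1$, and they satisfy c) with probability bounded below. The total probability is at least a constant times $\eta^{d-k+2}=\eta^\kappa$. Take $\eta=\gamma/(2\lambda)$.

*Upper bound.* Theorem 3 covers $n>d$. Let $n\le d$ and $b=d-n+2$, so that $\kappa=b+2$. Fix the index set of the support, of size $k+1$, and put $m=d-k+1$. The joint Gaussian density is at most $Ce^{-(|c|^2+R^2)/C}$. After integrating (8) over $c$, $R$ and $L$, we may therefore assume, at the cost of a constant factor, that the support has the law (10) with all $g_i=1$ and that the other points are independent and uniform in the unit ball.

In this model,

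$$\Pr(\operatorname{vol}\theta\le\epsilon)\le C\epsilon^{m+2}.\tag{14}$$

To see this, use the notation of Lemma 2, with $\theta_0$ the heaviest vertex. The density is at most $C\epsilon^m$. The condition $D\le\epsilon$ has uniform measure $\mathcal O(\epsilon)$, by the densities of the $\beta_j$. Finally, the segment $[0,\theta_0]$ lies in the parallelepiped spanned by $-\theta_1,\dots,-\theta_k$, which confines $\theta_0$ to a set of measure at most $kD$.

For a uniform point $x$ of the ball and a nonzero proper linear subspace $V$, polar coordinates give

$$\Pr(a(x)\le\epsilon,\ \operatorname{dist}(x,V)\le\epsilon')\le C\epsilon\,(\epsilon')^{\operatorname{codim}V}.\tag{15}$$

Add the other points to $P_0=F$ in order of increasing depths $\alpha_1,\alpha_2,\dots$, obtaining sets $P_1,P_2,\dots$. Put $U_j=B(\{o\},P_j)$. Then $U_0\le C/\operatorname{vol}\theta$ and $U_j=\Lambda U_{j-1}/\tau_j$, where $\tau_j$ is the distance of the $j$-th added point from the linear subspace $\operatorname{aff}P_{j-1}$.

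If $u>\lambda$, then by (4) there is a first $j$ with $U_j>\lambda/2$, and

$$\alpha_i<8U_{i-1}/\lambda^2\le4/\lambda\qquad\text{for }1\le i\le j.$$

By a union bound we may fix $j$ and the order of the points, and then drop the requirement that the depths increase. Since $k+j\le n-1$, the exponent in (14) is at least $b+2$. This settles $j=0$.

For $j\ge1$, the codimension in (15) is at least $b$ for the $j$-th point and at least $b+1$ for the earlier ones. Given the support and the earlier points, the $j$-th point meets its two conditions with probability at most

$$C\,\frac{U_{j-1}}{\lambda^2}\Big(\frac{U_{j-1}}\lambda\Big)^b=C\lambda^{-\kappa}U_{j-1}^{b+1}.$$

If $j=1$, then $\mathbb EU_0^{b+1}<\infty$ by (14). If $j\ge2$, then (14) and (15) give

$$\mathbb E\big[U_{j-1}^{b+1};\ U_{j-1}\le\lambda/2,\ \alpha_{j-1}\le4/\lambda\big]\le\lambda\,\mathbb E\big[U_{j-1}^b;\ \alpha_{j-1}\le4/\lambda\big]\le C.$$

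In both cases the probability is $\mathcal O(\lambda^{-\kappa})$. ∎

### 3.3. Points on a sphere

On a sphere the tail is heavier, because a point close to the flat of the support automatically has small depth. Suppose that the SEB has center $c=h\nu$, with $|\nu|=1$ and $h>0$. Then $R^2=1-h^2$, and a data point $s$, normalized to $x=(s-c)/R$, satisfies

$$a(x)=\frac{h\,(s\cdot\nu-h)}{R^2}=\frac hR\,x\cdot\nu.\tag{16}$$

**Theorem 5** *In the spherical scenario with $n>d$, $\ \Pr(u>\lambda)=\Theta(\lambda^{-2})$.*

**Proof** *Lower bound.* Use Theorem 2 with $k=d-1$. By (9), the first $d$ points have a shape as in a) and satisfy $h\le\eta/4$ with probability $\Theta(\eta)$. Given these points, the next one has height $\zeta\in[\eta,2\eta]$ and projection within $\epsilon$ of $y_*$ with probability $\Theta(\eta)$. Its depth lies in $[0,\eta^2]$ by (16). The remaining points satisfy c) if they fall in a fixed small cap around $\nu$. Again take $\eta=\gamma/(2\lambda)$.

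*Upper bound.* A uniform point of the sphere lies within $\epsilon$ of a given affine hyperplane with probability $\mathcal O(\epsilon)$. For a flat of codimension at least two the probability is $\mathcal O(\epsilon^{3/2})$, because the projection of the point onto a plane has density at most $C(1-|y|^2)^{-1/2}$. In particular, the reciprocal distance to such a flat has bounded mean. We split the event $u>\lambda$ into three parts.

1) *Some set $Z$ of $d$ points spans a hyperplane within $1/\lambda$ of the origin.* Apply Theorem 1 with $A=\{o\}$ and $P=S$. Since $R\le1$, it yields a set $Q\subseteq S$ with $\operatorname{vol}Q\le C/\lambda$ in the original coordinates. Enlarging $Q$, we may assume $|Q|=d+1$.

Fix the index sets of $Z$ and $Q$, and condition on $Z$. Build $Q$ one point at a time from $Q\cap Z$, or from a single point if this intersection is empty. The initial volume is at least $2^{-d}\operatorname{vol}Z$. The last factor is a distance to a hyperplane, and all earlier factors are distances to flats of codimension at least two. Hence

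$$\Pr(\operatorname{vol}Q\le C/\lambda\mid Z)\le\frac{C}{\lambda\operatorname{vol}Z}.$$

By (9) with $k=d-1$, we have $\mathbb E[1/\operatorname{vol}Z;\ h\le1/\lambda]\le C/\lambda$. So this part has probability $\mathcal O(\lambda^{-2})$.

Outside part 1), the origin cannot lie in $\operatorname{conv}S$. Otherwise the unit ball would be the SEB, the hull would contain the ball of radius $1/\lambda$, and Lemma 1 would give $u\le\lambda$. So the support has $k+1\le d$ points. Fix its index set.

Lemma 2 applies to the shape of the support, with $m=d-k$ and all $g_i=1$. Thus $B_0>\lambda/2$ has probability $\mathcal O(\lambda^{-3})$, and $\mathbb EB_0^2<\infty$. If $B_0\le\lambda/2$, then by (4) another point has depth between $0$ and $8B_0/\lambda^2$. By (16), given the $k+1$ points, this has probability at most

$$\frac{CB_0}{h\lambda^2}.\tag{17}$$

2) *Part 1) does not occur and $k\le d-2$.* Then $\mathbb E[1/h]<\infty$ by (9), so (17) has mean $\mathcal O(\lambda^{-2})$.

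3) *Part 1) does not occur and $k=d-1$.* Then $h>1/\lambda$. By (16), all normalized points have $x\cdot\nu\ge0$. Lemma 1 with $\delta=\delta_F$ gives $|u_t'|\le1/\delta_F$ and

$$t\,h\,x_t\cdot\nu\le t\,a(x_t)\le1/\delta_F.$$

So a point $x$ with $x\cdot\nu>0$ is selected only at times $t\le1/(\delta_Fh\,x\cdot\nu)$. After time zero it contributes at most $1/(\delta_Fh)$ in total to $u_t\cdot\nu$. Therefore $u\le(n+2)/(\delta_Fh)$, and $u>\lambda$ forces

$$1/\lambda<h<(n+2)/(\delta_F\lambda).$$

The density of $h$ is bounded, so integrating (17) over this range gives at most

$$C\lambda^{-2}\,\mathbb E\Big[B_0\ln\frac{n+2}{\delta_F}\Big].$$

Now $\delta_F\ge2^{-d}\min_i|\det(\theta_j)_{j\ne i}|$, and $\theta$ has a bounded density. As in the proof of (14), each of these determinants is below $\epsilon$ with probability $\mathcal O(\epsilon)$. So the logarithm has a finite second moment, and the expectation is finite by Cauchy-Schwarz. ∎

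## 4. Summary

The constant $u$ of the Badoiu-Clarkson algorithm has a tail of exact order $\lambda^{-\kappa}$ in every dimension $d\ge3$. The exponent is $\kappa=\max\{3,d-n+4\}$ for $n\ge4$ Gaussian points, and $\kappa=2$ for $n>d$ points on a sphere. By Theorem 3, on any perturbed instance the algorithm reaches and keeps precision $\epsilon$ in expected time

$$nd\,\Big(\frac{d\ln n}{\sigma}\Big)^{\mathcal O(1)}\frac1\epsilon.$$

The lower bounds hold for $|u_t|$ itself as soon as $t\ge C\lambda^2$, while $|u_t|\le\sqrt t$ always. Integrating the tails therefore gives every moment of the error, as $t\to\infty$:

$$\mathbb E\Big(\frac{|c_t-c|}{R}\Big)^s=\begin{cases}\Theta(t^{-s}),&0<s<\kappa,\\ \Theta(t^{-s}\ln t),&s=\kappa,\\ \Theta(t^{-(s+\kappa)/2}),&s>\kappa.\end{cases}$$

Thus the average rate $\mathcal O(1/t)$ expected in [10] holds in both scenarios, but on the sphere the mean square error is $\Theta(\ln t/t^2)$. The experiments in [10] additionally plant an antipodal pair in every sample. Our theorems do not cover that variant, and its exponent remains open.
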